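# How Much Can a Local Solver Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frameworks such as CoCoA⁺ let each machine work as long as it likes on a local subproblem, in the hope of saving communication. We determine, dataset by dataset, how much this can save over one gradient step per round. For smooth losses and the Euclidean regularizer, we first show that a single condition number gives the worst-case number of rounds of the best possible local solvers, up to absolute constants. On the least favorable partition of any dataset, this number is smaller than that of diagonally scaled gradient descent by a factor of at most $\pi^2/4$. The constant is sharp for two machines, and for $K$ machines its excess over 1 is of order $\log\log K/\log K$. For a random partition we give an explicit formula, accurate up to one unavoidable logarithm. The formula shows that local solvers gain only a constant factor when the regularization parameter is of order $1/n$ or larger. For smaller parameters they can at best replace the condition number by its square root, and on some datasets they do.

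## 1. Motivation

When training data is spread over a cluster, a round of communication usually costs far more than a step of local computation. The CoCoA⁺ framework of Ma, Konečný, Jaggi, Smith, Jordan, Richtárik and Takáč [11] therefore gives each of $K$ machines a subproblem and lets it run any solver. With additive aggregation, $(1/\gamma)$-smooth losses and local accuracy $\Theta$, it reaches dual accuracy $\epsilon$ within
$$\frac1{1-\Theta}\Big(1+\frac{\sigma'\sigma_{\max}}{\lambda\gamma n}\Big)\log\frac1\epsilon \tag{1}$$
rounds. Here $\sigma'$ and $\sigma_{\max}$ depend on the data matrix $X$ and on its partition.

Ma et al. observe that one local gradient step recovers distributed gradient descent, and that many steps may do much better. The bound (1) cannot say when this happens. Since $\sigma'\sigma_{\max}\ge\|X\|^2$, it never improves on the classical bound for gradient descent, even with exact local solutions. Takáč, Richtárik and Srebro [16] noticed this and attributed it to the generality of the analysis. Known lower bounds [1] do not settle the matter either, because they concern specially constructed instances.

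We ask the question directly. *Given a dataset, how many rounds can the best possible local solver save over a single gradient step, and how does the answer depend on the way the data was split?*

### 1.1 Contributions

*A Limit on All Local Solvers.* For every dataset and partition, one generalized eigenvalue determines the worst-case number of rounds up to absolute constants. The lower bound holds even for solvers that are randomized, have memory and know the optimum.

*Arbitrary Partitions.* Every dataset has a partition on which the best block-diagonal subproblems improve on the best diagonal ones by a factor of at most $\pi^2/4$. We prove that this constant is sharp, and we find its order of decay in $K$.

*Random Partitions.* For randomly assigned data, we express the condition number of CoCoA⁺ through two explicit spectral quantities, up to a logarithmic factor that is sometimes necessary.

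*A Square-Root Law.* On a random partition with $\lambda\gamma n\ge1$, no local solver gains more than a constant factor, whatever the dataset. In this regime the failure of (1) to beat gradient descent reflects the method itself. For smaller $\lambda$ the gain is at most quadratic, and a quadratic gain occurs.

### 1.2 Outline

Section 2 states the problem and Section 3 the framework. Section 4 contains the main results, and Section 5 relates them to earlier work. Section 6 gives examples that show sharpness. All proofs are in the appendix.

## 2. Background and Problem Formulation

The running time of a distributed method is the number of rounds times the cost of a round. To give local solvers every advantage, we treat their work as free and count only rounds. The data matrix and the partition are fixed. As in (1), we ask for a guarantee that holds for all smooth losses.

### 2.1 Problem Formulation

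Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. The primal and dual problems are
$$\min_w\ \frac1n\sum_i\ell_i(x_i^\top w)+\frac\lambda2\|w\|^2,\qquad \max_\alpha\ D(\alpha):=-\frac1n\sum_i\ell_i^*(-\alpha_i)-\frac{\|X\alpha\|^2}{2\lambda n^2}.$$
We write $\alpha^\star$ for the dual solution and $\epsilon_t:=D(\alpha^\star)-D(\alpha^t)$ for the error after $t$ rounds. Lower bounds on $\epsilon_t$ also apply to the duality gap.

*Notation.* A partition $\mathcal P$ places example $i$ on machine $k(i)\in\{1,\dots,K\}$, where $K\ge2$. Its blocks $\mathcal P_k$ may be empty. For an $n\times n$ matrix $H$, the matrix $H_{\mathcal P}$ keeps the entries with $k(i)=k(j)$ and sets the others to zero. We call $H$ *block diagonal* if $H=H_{\mathcal P}$. The diagonal part of $H$ is $\operatorname{diag}H$. For a vector or matrix $z$ we put $\|z\|_H^2:=\operatorname{tr}(z^\top Hz)$.

### 2.2 Technical Assumptions

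**Assumption 2.1.** Each $\ell_i$ is convex and $(1/\gamma)$-smooth, $\|x_i\|\le1$ for all $i$, $X\neq0$, and $D(\alpha^0)$ is finite.

Define
$$Q:=X^\top X,\qquad \mu:=\lambda\gamma n,\qquad A:=Q+\mu I.$$
Each $\ell_i^*$ is $\gamma$-strongly convex, so
$$F(\alpha):=-\lambda n^2D(\alpha)=\tfrac12\alpha^\top A\alpha+\psi(\alpha)$$
with $\psi$ convex and separable. For *ridge regression*, where $\ell_i(z)=(z-y_i)^2/(2\gamma)$, we have $\psi(\alpha)=-\lambda n\,y^\top\alpha$ and $\alpha^\star=\lambda nA^{-1}y$.

*Remark 1.* The condition numbers below do not change when $Q$ and $\mu$ are multiplied by the same positive number. In examples we may therefore take any nonzero $Q\succeq0$ and any $\mu>0$.

## 3. The Framework

We allow more general subproblems than [11], so that our lower bounds cannot be blamed on poor tuning.

### 3.1 The Local Subproblems

Fix a block-diagonal matrix $M$ and an aggregation parameter $\nu\in(0,1]$, and let
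$$m(h;\alpha):=\alpha^\top Ah+\tfrac\nu2h^\top Mh+\psi(\alpha+h)-\psi(\alpha).$$
This function is additive over the blocks of $h$.

> **Algorithm 1.** For $t=0,1,2,\dots$
> 1. Each machine $k$ approximately minimizes $m(\,\cdot\,;\alpha^t)$ over vectors supported on $\mathcal P_k$, and obtains $h^t_{[k]}$.
> 2. Set $\alpha^{t+1}:=\alpha^t+\nu h^t$, where $h^t:=\sum_kh^t_{[k]}$.

Put
$$\kappa(M):=\lambda_{\max}(A^{-1}M).$$
We call $(M,\nu)$ *safe* if $M\succeq A$ and $\nu\kappa(M)\ge1$. For $\nu=1$ the second condition follows from the first.

CoCoA⁺ is the case $M=(\sigma'Q_{\mathcal P}+\mu I)/\nu$. The requirement $\sigma'\ge\sigma'_{\min}$ of [11] says that $\sigma'Q_{\mathcal P}\succeq\nu Q$, which gives $M\succeq A$. The requirement $\sigma'\ge1$ gives $\nu\kappa(M)\ge\nu M_{11}/A_{11}\ge1$. Thus every parameter choice allowed in [11] is safe.

### 3.2 The Methods Being Compared

If $M$ is diagonal and $\nu=1$, solving the subproblems exactly amounts to one proximal gradient step with coordinatewise step sizes. These methods are our benchmark. We compare five values of $\kappa(M)$.

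| Symbol | Matrix $M$ | Method |
|---|---|---|
| $\kappa_{\mathcal P}$ | $KQ_{\mathcal P}+\mu I$ | CoCoA⁺ with its default $\nu=1$, $\sigma'=K$ |
| $\kappa^\star_{\mathcal P}$ | best block-diagonal $M\succeq A$ | best possible subproblems |
| $\kappa_{\rm diag}$ | best diagonal $M\succeq A$ | one step, best scaling |
| $\kappa_{\rm Jac}$ | smallest multiple of $\operatorname{diag}A$ that dominates $A$ | one step, Jacobi scaling |
| $\kappa_{\rm GD}$ | $\lambda_{\max}(A)I$ | one plain gradient step |

By definition, $\kappa^\star_{\mathcal P}\le\kappa_{\mathcal P}$ and $\kappa^\star_{\mathcal P}\le\kappa_{\rm diag}\le\min\{\kappa_{\rm Jac},\kappa_{\rm GD}\}$.

## 4. Main Results

We first show that $\kappa(M)$ measures the number of rounds for all local solvers. We then evaluate it for the worst partition and for a random one.

### 4.1 Limits of Local Solutions

**Assumption 4.1 (Local quality).** For some $\Theta\in[0,1]$, every machine $k$ satisfies in every round
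$$\mathbb E\big[m(h^t_{[k]};\alpha^t)\mid\text{past}\big]\le(1-\Theta)\min_{\operatorname{supp}h\subseteq\mathcal P_k}m(h;\alpha^t).$$

This is the assumption of [11], except that we permit $\Theta=1$. That value asks only that a solver not worsen its subproblem on average.

For ridge regression, we call the solvers *linear* if they satisfy Assumption 4.1 for every $y$ and
$$\mathbb E[\nu h^t\mid\text{past}]=-C\nabla F(\alpha^t)$$
for a symmetric matrix $C$ that depends on neither $t$ nor $y$. Exact solvers are linear, with $C=M^{-1}$. So is any fixed number $J$ of descending gradient steps of constant size, or of independently sampled coordinate steps. In those cases $C=\sum_{j<J}(I-\Lambda M)^j\Lambda$ with $\Lambda$ diagonal.

**Theorem 4.2 (Number of rounds).** *Let $(M,\nu)$ be safe, let $\kappa=\kappa(M)$, and let Assumption 4.1 hold.*

*(i) For all losses, $\mathbb E\epsilon_T\le\big(1-\frac{1-\Theta}\kappa\big)^T\epsilon_0$.*

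*(ii) There are labels $y$ such that, for ridge regression started at $\alpha^0=0$, any local solvers need $T\ge\kappa/4$ rounds to reach $\mathbb E\epsilon_T\le\epsilon_0/4$.*

*(iii) Let $y=X^\top w_0+\sqrt\mu\,\xi$, where $w_0$ and $\xi$ are independent standard Gaussian vectors. If $\alpha^0=0$ and $\kappa\ge2$, then linear solvers for ridge regression satisfy $\mathbb E\epsilon_T\ge\frac1n(1-2/\kappa)^{2T}\,\mathbb E\epsilon_0$.*

The best local solvers therefore need between $\kappa/4$ and $\lceil\kappa\log4\rceil$ rounds to guarantee a fourfold reduction of the error. The labels in (ii) depend on the partition. Part (iii) shows that, for the usual solvers and at high accuracy, $\kappa$ also governs labels drawn before the data is split.

### 4.2 Complexity Bounds

A user who has no control over the partition can count only on the gain that survives on the worst one. Define the largest such gain as
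$$C_K:=\sup_{X,\,\mu}\ \frac{\kappa_{\rm diag}}{\max_{\mathcal P}\kappa^\star_{\mathcal P}}.$$
The supremum is over datasets of all sizes, and the maximum is over partitions among $K$ machines.

**Theorem 4.3 (Arbitrary partitions).**

*(i) $C_K\le C_2=\pi^2/4$ for all $K\ge2$.*

*(ii) There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $K$,*
$$c_1\frac{\log\log K}{\log K}\le C_K-1\le c_2\frac{\log\log K}{\log K}.$$

*(iii) If $K$ divides $n$, some partition into blocks of equal size has $\kappa^\star_{\mathcal P}\ge\kappa_{\rm diag}/23$.*

In a *random partition*, the indices $k(i)$ are independent and uniform. They are drawn once and kept for the whole run. The relevant quantities are
$$a:=\lambda_{\max}\big(A^{-1}\operatorname{diag}Q\big),\qquad b:=\lambda_{\max}\big(Q\operatorname{diag}(A^{-1})\big)=\Big\|\sum_i(A^{-1})_{ii}\,x_ix_i^\top\Big\|.$$
Let $\bar a$ and $\bar b$ be the same eigenvalues with $Q$ replaced by $A$. Since $\mu A^{-1}\preceq I$, we have $a\le\bar a\le1+a$ and $b\le\bar b\le1+b$.

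**Theorem 4.4 (Random partitions).** *Let $\chi:=(K-1)a+b$. For every dataset,*
$$1+\max\{(K-1)a,\ b\}\ \le\ \mathbb E\kappa_{\mathcal P}\ \le\ 1+2\chi\log\big(e(K+1)n\big). \tag{2}$$
*For $\delta\in(0,1)$, we have $\kappa_{\mathcal P}\le1+2\chi\log((K+1)n/\delta)$ with probability at least $1-\delta$. Moreover,*
$$\mathbb E\kappa^\star_{\mathcal P}\ge\big(1-\tfrac1K\big)\max\{\bar a,\bar b\}. \tag{3}$$
*Each of $\kappa_{\mathcal P}$ and $\kappa^\star_{\mathcal P}$ is at least half of its lower bound with probability at least $(K-1)/(K+7)$.*

### 4.3 Discussion and Interpretation of the Results

Up to a logarithm, CoCoA⁺ on a random partition needs $1+(K-1)a+b$ rounds for each constant-factor reduction of the error. For fixed $K$, (3) shows that no other safe subproblems do essentially better.

Both terms have a simple meaning. The quantity $\bar a$ is the standard bound on the number of passes of serial randomized coordinate ascent. For $b$, let $\mathrm{lev}_i:=x_i^\top(XX^\top+\mu I)^{-1}x_i$ be the ridge leverage score of example $i$. The Woodbury identity gives
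$$b=\frac1\mu\Big\|\sum_i(1-\mathrm{lev}_i)\,x_ix_i^\top\Big\|.$$
This is the term $\|X\|^2/\mu$ from the bound for gradient descent, with each example discounted by its leverage. A large discount requires leverage scores close to 1, which ordinary amounts of regularization rule out.

**Corollary 4.5 (Ordinary regularization).** *For every dataset and a random partition,*
$$\mathbb E\kappa_{\mathcal P}\ge\frac\mu{1+\mu}\,\kappa_{\rm GD},\qquad \mathbb E\kappa^\star_{\mathcal P}\ge\Big(1-\frac1K\Big)\frac\mu{1+\mu}\,\kappa_{\rm GD}.$$
*In particular, if $\lambda\gamma n\ge1$, these are at least $\kappa_{\rm GD}/2$ and $\kappa_{\rm GD}/4$.*

**Corollary 4.6 (Square-root law).** *For every dataset, every $\lambda>0$ and a random partition,*
$$\mathbb E\kappa^\star_{\mathcal P}\ge\Big(1-\frac1K\Big)\sqrt{\kappa_{\rm Jac}},\qquad \mathbb E\kappa_{\mathcal P}\ge\min\Big\{\frac{\kappa_{\rm Jac}}2,\ \sqrt{\frac{(K-1)\kappa_{\rm Jac}}2}\Big\}.$$

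These statements concern worst-case labels or high accuracy. They do not exclude large gains in the early rounds on typical labels, so they are compatible with the experiments of [11]. Nor do they limit partitions chosen to suit the data: if different machines hold mutually orthogonal examples, then $\kappa^\star_{\mathcal P}=1$.

## 5. Discussion and Related Work

*Frameworks with Local Solvers.* CoCoA was introduced in [6], extended in [11, 15] and accelerated in [10]. These works prove upper bounds. Rates in terms of a relative condition number, as in Theorem 4.2(i), are standard [8, 9], and we include the proof only for completeness. Part (ii) uses the familiar principle that a descent method pays for the distance it travels with decrease of the objective.

*Lower Bounds on Communication.* Arjevani and Shamir [1] treat a much wider class of algorithms, on particular hard instances. We treat one family of algorithms on every dataset. Our bounds do not cover momentum across rounds, or methods such as DANE [14] whose subproblems are not block-diagonal models of the dual.

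*Fixed and Changing Partitions.* Tu et al. [19] and Mendler-Dünner and Lucchi [12] show, on special matrices, that fixed blocks can be much slower than freshly sampled ones. The latter paper also plots the distribution of the rate over fixed random partitions of real datasets. Theorem 4.4 gives such a rate for all datasets, and we know of no earlier formula of this kind. Its proof follows Tropp's method [17], with a quadratic penalty in the exponent as in self-normalized inequalities [5]. The matrix Bernstein inequality would leave a squared logarithm.

*Optimal Scalings.* Classical results compare the Jacobi scaling with the best scaling of the *same* block structure [2, 3, 4]. Jambulapati et al. [7] prove that $\kappa_{\rm Jac}\le\kappa_{\rm diag}^2$. Corollary 4.6 shows that, up to a constant, this survives when the best diagonal scaling is replaced by the best scaling with just two random blocks.

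*Grothendieck-Type Inequalities.* The closest precedent for Theorem 4.3 comes from frame theory. Tselishchev [18, Theorem 2.2] proves a rescaling theorem with constant 2. Applied to the columns of $A^{1/2}$ and $A^{-1/2}$, its real version gives $C_2\le4$. He remarks that Gaussian variables improve the constant, and he leaves the best value open. Our proof that $C_2\le\pi^2/4$ is essentially that Gaussian argument, which descends from the little Grothendieck theorem [13]. The matching lower bound adapts the spherical example known from that theorem, and shows that the best constant in the real version of his result is $\pi/2$. To our knowledge this lower bound, the dependence on $K$ and the application to optimization are new.

## 6. Examples

Suppose first that the examples have unit norm, $n>d$ and $\mu\ge1$. Then $a=1/\mu$ and $\|X\|^2/(2\mu)\le b\le\|X\|^2/\mu$. Up to a logarithm, $\mathbb E\kappa_{\mathcal P}$ therefore equals $1+(K+\|X\|^2)/(\lambda\gamma n)$, whatever other structure the data has.

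For the opposite behavior, let $n$ be even and $u=\mathbf 1/\sqrt n$. Let $v\perp u$ have entries $\pm1/\sqrt n$, and set
$$Q=I+\tau uu^\top-vv^\top. \tag{4}$$
No diagonal scaling can distinguish the steep direction $u$ from the flat direction $v$, but a random block can.

**Proposition 6.1 (The square root is attained).** *Take (4) with $\tau\ge K$ and $n\ge K\tau$. For $\mu\le1$ we have $\kappa_{\rm diag}=\kappa_{\rm Jac}=\kappa_{\rm GD}\ge\tau/\mu$. If $\mu=K/\tau$, then $\mathbb E\kappa_{\mathcal P}\le6\sqrt{K\kappa_{\rm diag}}$. If $\mu=1/\tau$, then $\mathbb E\kappa^\star_{\mathcal P}\le6\sqrt{\kappa_{\rm diag}}$.*

**Proposition 6.2 (The logarithm is necessary).** *For $K=2$ there are datasets with arbitrarily large $n$ and $\mathbb E\kappa_{\mathcal P}-1\ge c\,\chi\log n$, where $c>0$ is an absolute constant.*

## 7. Conclusion

We have determined how much arbitrary local solvers can improve the worst-case rate on a given dataset. On the worst partition the gain over a scaled gradient step is an absolute constant. On a random partition it is given by an explicit formula, is at most quadratic, and is constant when $\lambda\gamma n\ge1$. Larger worst-case gains within this framework require a partition adapted to the data. We have not treated non-smooth losses or general regularizers, for which the same question remains open.

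## Appendix A. Proofs

### A.1 Proof of Theorem 4.2

(i) Convexity of $\psi$ and $M\succeq A$ give $F(\alpha+\nu h)-F(\alpha)\le\nu\,m(h;\alpha)$. Let $p=\alpha^\star-\alpha$ and $s=1/(\nu\kappa)\le1$. By convexity again,
$$
\begin{aligned}
m(sp;\alpha)&\le s\big(\alpha^\top Ap+\psi(\alpha^\star)-\psi(\alpha)\big)+\tfrac{\nu s^2}2\|p\|_M^2\\
&\le s\big(F(\alpha^\star)-F(\alpha)\big)-\tfrac s2\|p\|_A^2+\tfrac{\nu s^2\kappa}2\|p\|_A^2 .
\end{aligned}
$$
The last two terms cancel. Summing Assumption 4.1 over the machines gives $\mathbb E[\epsilon_{t+1}\mid\text{past}]\le(1-(1-\Theta)\nu s)\epsilon_t$, and $\nu s=1/\kappa$.

(ii) Choose $v$ with $Mv=\kappa Av$ and $\|v\|_A=1$. Choose $y$ so that $\alpha^\star=-v$. Put $z^t=\alpha^t-\alpha^\star$ and $\delta^t=\nu h^t$. Then $z^0=v$, $\epsilon_t/\epsilon_0=\|z^t\|_A^2$, and
$$\nu\,m(h^t;\alpha^t)=(z^t)^\top A\delta^t+\tfrac12\|\delta^t\|_M^2. \tag{5}$$
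This quantity has nonpositive conditional mean. It is also at least $\frac14\|\delta^t\|_M^2-\|z^t\|_A^2$, so all second moments are finite by induction. From (5),
$$\|z^{t+1}\|_A^2-\|z^t\|_A^2=2\nu\,m(h^t;\alpha^t)-\|\delta^t\|^2_{M-A}.$$
In the inner product defined by $A$, the operator $A^{-1}(M-A)$ is positive semidefinite, and $v$ is a unit eigenvector with eigenvalue $\kappa-1$. Hence $\|\delta\|^2_{M-A}\ge(\kappa-1)(v^\top A\delta)^2$ for all $\delta$.

Suppose that $r^2:=\mathbb E\|z^T\|_A^2\le1/4$. Then $T\ge1$. Summing over $t$ and applying the Cauchy–Schwarz inequality,
$$1-r^2\ge(\kappa-1)\sum_{t<T}\mathbb E(v^\top A\delta^t)^2\ge\frac{\kappa-1}T\big(1-\mathbb E\,v^\top Az^T\big)^2\ge\frac{\kappa-1}T(1-r)^2.$$
Thus $T\ge(\kappa-1)\frac{1-r}{1+r}\ge(\kappa-1)/3$. Together with $T\ge1$, this gives $T\ge\kappa/4$.

(iii) Let $g=\nabla F(0)$, which ranges over $\mathbb R^n$ as $y$ varies. By (5) and Jensen's inequality, $-g^\top Cg+\frac12g^\top CMCg\le0$. So $\tilde C=M^{1/2}CM^{1/2}$ satisfies $\tilde C^2\preceq2\tilde C$, which means $0\preceq C\preceq2M^{-1}$. It follows that $A^{1/2}CA^{1/2}$ has an eigenvalue in $[0,2/\kappa]$.

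Now $\mathbb E[A^{1/2}z^T\mid y]=(I-A^{1/2}CA^{1/2})^TA^{1/2}z^0$. Since $y\sim N(0,A)$, the covariance of $A^{1/2}z^0$ is a multiple of the identity. The eigenvector just found therefore carries a fraction $1/n$ of $\mathbb E\epsilon_0$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.3

We begin with three lemmas. A *sign matrix* is a diagonal matrix with entries $\pm1$. We write $\Pi(S):=A^{1/2}SA^{-1/2}$.

**Lemma A.1.** *Let $M$ attain $\kappa^\star_{\mathcal P}$. There are $Y,W\succeq0$ with*
$$Y_{\mathcal P}=W_{\mathcal P},\qquad \operatorname{tr}(AW)=1,\qquad \operatorname{tr}(AY)=\kappa^\star_{\mathcal P},\qquad MY=AY.$$
*The same holds for $\kappa_{\rm diag}$, with the partition into singletons.*

*Proof.* Consider the semidefinite program of minimizing $\kappa$ over block-diagonal $M$ with $A\preceq M\preceq\kappa A$. It is strictly feasible, so its dual optimum is attained and there is no gap. The Lagrangian is $\kappa-\operatorname{tr}Y(M-A)-\operatorname{tr}W(\kappa A-M)$. Stationarity in $M$ and $\kappa$ gives the first two identities. The other two are strong duality and complementary slackness. ∎

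**Lemma A.2.** *Let $\kappa=\kappa^\star_{\mathcal P}$, and let $S$ be a sign matrix that is constant on each block. Then*
$$\|\Pi(S)\|^2\le\kappa,\qquad A_{\mathcal P}\preceq\kappa A,\qquad (A^{-1})_{\mathcal P}\preceq\kappa A^{-1}.$$

*Proof.* Let $M$ be optimal. The maps $H\mapsto SHS$ and $H\mapsto H_{\mathcal P}$ preserve the semidefinite order and fix both $M$ and $M^{-1}$. Hence $SAS$ and $A_{\mathcal P}$ are at most $M\preceq\kappa A$. Likewise, $A^{-1}\preceq\kappa M^{-1}$ gives $(A^{-1})_{\mathcal P}\preceq\kappa M^{-1}\preceq\kappa A^{-1}$. ∎

**Lemma A.3.** *Let $\theta_K$ be the supremum of $\mathbb E\max_{k\le K}\langle x,z_k\rangle$ over unit vectors $z_1,\dots,z_K$ and centered Gaussian vectors $x$ with $\mathbb E\|x\|^2=1$, in any dimension. For an absolute constant $c>0$ and all large $K$, we have $\theta_K\le1-c\log\log K/\log K$.*

*Proof.* Let $\varepsilon=1-\mathbb E\max_k\langle x,z_k\rangle$. Then
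$$\mathbb E(\|x\|-1)^2\le\mathbb E\min_k\|x-z_k\|^2=2\varepsilon.$$
Let $\rho_j$ be the eigenvalues of the covariance of $x$. Put $s=\sum_j\rho_j^2$ and $\zeta=\|x\|^2-1$. Then $\mathbb E\zeta^2=2s$ and $\mathbb E\zeta^3=8\sum_j\rho_j^3\le8s$. Since $(\|x\|+1)^2\le2\zeta+4$, the Cauchy–Schwarz inequality gives
$$(2s)^2=\big(\mathbb E[(\|x\|-1)\cdot\zeta(\|x\|+1)]\big)^2\le2\varepsilon\cdot24s.$$
So $0<s\le12\varepsilon$. As $\sum_j\rho_j=1$, the eigenvalues $\rho_j\le24\varepsilon$ sum to at least $1/2$.

For $\beta>0$ and any $z$, a Gaussian integral gives $\mathbb Ee^{-\beta\|x-z\|^2}\le\prod_j(1+2\beta\rho_j)^{-1/2}$. By Jensen's inequality,
$$e^{-2\beta\varepsilon}\le\mathbb E\max_ke^{-\beta\|x-z_k\|^2}\le K\prod_j(1+2\beta\rho_j)^{-1/2}.$$
Concavity gives $\log(1+2\beta\rho)\ge\frac\rho{24\varepsilon}\log(1+48\beta\varepsilon)$ for $\rho\le24\varepsilon$. Taking $\beta=\varepsilon^{-2}$, we obtain
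$$\varepsilon\log K\ge\tfrac1{96}\log(1/\varepsilon)-2.$$
Either $\varepsilon\ge(\log K)^{-1/2}$, or the right side is at least $\frac1{192}\log\log K-2$. Both cases give the claim. ∎

#### A.2.1 Every dataset has a hard partition

Write $\kappa=\kappa_{\rm diag}$ and $\kappa_{\max}=\max_{\mathcal P}\kappa^\star_{\mathcal P}$. Let $\Lambda$ be an optimal diagonal matrix, with $Y$ and $W$ from Lemma A.1. Take independent vectors $p\sim N(0,AYA)$ and $q\sim N(0,W)$. Since $AYA=\Lambda Y\Lambda$ and $Y_{ii}=W_{ii}$,
$$\mathbb E\|p\|^2_{A^{-1}}=\kappa,\qquad\mathbb E\|q\|_A^2=1,\qquad\sum_i\sqrt{\mathbb Ep_i^2\ \mathbb Eq_i^2}=\operatorname{tr}(\Lambda Y)=\kappa. \tag{6}$$

*Two machines.* Let $N$ be the maximum of $\|\Pi(S)\|$ over all sign matrices. Choosing $S_{ii}$ to be the sign of $p_iq_i$ gives
$$\sum_i|p_iq_i|\le N\|p\|_{A^{-1}}\|q\|_A.$$
Taking expectations and using (6), we get $\frac2\pi\kappa\le N\sqrt\kappa$. Split the data according to a maximizing $S$. Lemma A.2 gives $\kappa_{\max}\ge N^2\ge4\kappa/\pi^2$. Since blocks may be empty, $C_K\le C_2\le\pi^2/4$.

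*Equal blocks.* Let $S$ attain $N$. Replacing $S$ by $-S$ if necessary, assume that at most $n/2$ signs are positive. Flip a uniformly random set of negative signs, of the smallest size that makes the number of positive signs a multiple of $n/K$. Call the result $S'$.

Fewer than $n/K$ signs are flipped. At least $n/K$ remain negative, because $\lceil K/2\rceil\le K-1$. Hence $\mathbb ES'=(1-\rho)S+\rho I$ with $\rho\le1/2$. Let $N'$ be the largest possible value of $\|\Pi(S')\|$. Then $N'\ge1$, so
$$(1-\rho)N\le N'+\rho\le(1+\rho)N',$$
and $N'\ge N/3$. Every $S'$ is constant on the blocks of some partition into equal blocks. By Lemma A.2, one such partition has $\kappa^\star_{\mathcal P}\ge4\kappa/(9\pi^2)\ge\kappa/23$. This proves (iii).

*Many machines.* Let $r\ge2$ be an integer with $(9r)^r\le K$. Let the columns of $\mathbf p,\mathbf q\in\mathbb R^{n\times r}$ be independent copies of $p$ and $q$, and denote the rows by $\mathbf p_i$ and $\mathbf q_i$.

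The unit sphere of $\mathbb R^r$ has an $r^{-1/2}$-net with at most $(3\sqrt r)^r$ points. Use one machine $k$ for each pair $(f_k,f'_k)$ of net points. Assign example $i$ to a pair nearest to the directions of $\mathbf p_i$ and $\mathbf q_i$, treating zero rows arbitrarily. Let $M$ be optimal for this partition. Then
$$
\begin{aligned}
\Big(1-\frac1{2r}\Big)^2\sum_i\|\mathbf p_i\|\|\mathbf q_i\|&\le\sum_k\sum_{i\in\mathcal P_k}\langle\mathbf p_i,f_k\rangle\langle\mathbf q_i,f'_k\rangle\\
&\le\|\mathbf p\|_{M^{-1}}\|\mathbf q\|_M\le\sqrt{\kappa_{\max}}\,\|\mathbf p\|_{A^{-1}}\|\mathbf q\|_A .
\end{aligned}
$$
The second inequality is Cauchy–Schwarz, first within each block and then over the blocks.

A standard Gaussian vector $g\in\mathbb R^r$ has $\operatorname{Var}\|g\|\le1$, so $(\mathbb E\|g\|)^2\ge r-1$. Taking expectations and using (6),
$$(1-1/r)(r-1)\kappa\le r\sqrt{\kappa_{\max}\kappa}.$$
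Thus $C_K\le(1-1/r)^{-4}$. The largest admissible $r$ is of order $\log K/\log\log K$, which proves the upper bound in (ii).

#### A.2.2 The constants cannot be improved

Fix $\eta>0$. We need a finite multiset $\Omega$ on the sphere of radius $\sqrt r$ in some $\mathbb R^r$, such that a uniform $\omega\in\Omega$ has two properties:

- it has mean zero and identity covariance;
- it can be coupled with a standard Gaussian vector $g$ so that $\mathbb E(g-\omega)(g-\omega)^\top\preceq\eta^2I$.

To construct $\Omega$, note that the radial projection of $g$ onto the sphere has error matrix $r^{-1}\mathbb E(\|g\|-\sqrt r)^2I\preceq(2/r)I$. Take $r\ge8/\eta^2$. Approximate the uniform measure on the sphere by a finite multiset, to within $\eta/2$ in the quadratic Wasserstein distance. Then symmetrize under signed permutations of the coordinates. This gives the first property and does not increase the distance.

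Index the examples by pairs $(\omega,\omega')\in\Omega^2$. Let $U,V\in\mathbb R^{n\times r}$ have rows $\omega/\sqrt n$ and $\omega'/\sqrt n$ respectively. Then $U^\top U=V^\top V=I$ and $U^\top V=0$. For $\tau>1$ take $\mu=1/\tau$ and
$$A=\tau UU^\top+\tau^{-1}VV^\top+(I-UU^\top-VV^\top).$$
Every diagonal $\Lambda$ satisfies $\operatorname{tr}U^\top\Lambda U=\operatorname{tr}V^\top\Lambda V$. So $A\preceq\Lambda\preceq\kappa A$ forces $\tau r\le\kappa r/\tau$, and therefore $\kappa_{\rm diag}\ge\tau^2$. Also,
$$\|A^{1/2}-\sqrt\tau\,UU^\top\|\le1,\qquad\|A^{-1/2}-\sqrt\tau\,VV^\top\|\le1. \tag{7}$$

*Two machines.* Let $S$ be the sign matrix of any partition into two blocks. The matrix $M=A+SAS$ is block diagonal and dominates $A$, so $\kappa^\star_{\mathcal P}\le1+\|\Pi(S)\|^2$. For unit vectors $\xi$ and $\xi'$,
$$\xi^\top U^\top SV\xi'\le\mathbb E|\langle\omega,\xi\rangle|\ \mathbb E|\langle\omega',\xi'\rangle|\le\big(\sqrt{2/\pi}+\eta\big)^2.$$
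By (7), $\|\Pi(S)\|\le\tau(\sqrt{2/\pi}+\eta)^2+2\sqrt\tau+1$. Letting $\tau\to\infty$ and then $\eta\to0$ gives $C_2\ge\pi^2/4$. This proves (i).

*Many machines.* Fix any partition, and take $Y$ and $W$ from Lemma A.1. Write $Y=RR^\top$ and $W=\tilde R\tilde R^\top$ with $n\times n$ factors. Since $Y_{\mathcal P}=W_{\mathcal P}$, the rows in each block have the same Gram matrix in both factors. So there are orthogonal matrices $O_k$ such that the rows satisfy $R_i=O_{k(i)}\tilde R_i$.

From $\|\tilde R\|_A=1$ we get $\|R\|_F=\|\tilde R\|_F\le\sqrt\tau$. With $H=V^\top\tilde R$, we also get $\|H\|_F\le\sqrt\tau$ and $\|\tilde R-VH\|_F\le1$. Choose $\Xi$ with $\|\Xi\|_F=1$ and $\|U^\top R\|_F=\langle U\Xi,R\rangle$. Then
$$\|U^\top R\|_F\le\mathbb E\max_k\langle\Xi^\top\omega,\ O_kH^\top\omega'\rangle+1\le(\theta_K+\eta)\sqrt\tau+1.$$
For the last step, condition on $\omega'$. The $K$ vectors $O_kH^\top\omega'$ have a common norm, whose mean is at most $\sqrt\tau$. Replacing $\omega$ by $g$ changes $\Xi^\top\omega$ by at most $\eta$ in mean norm, and $\mathbb E\|\Xi^\top g\|^2=1$.

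By (7),
$$\sqrt{\kappa^\star_{\mathcal P}}=\|A^{1/2}R\|_F\le\sqrt\tau\,\|U^\top R\|_F+\|R\|_F\le(\theta_K+\eta)\tau+2\sqrt\tau.$$
Letting $\tau\to\infty$ and then $\eta\to0$ gives $C_K\ge\theta_K^{-2}$. Lemma A.3 now gives the lower bound in (ii). ∎

### A.3 Proof of Theorem 4.4

**Lemma A.4.** *Fix $H\succeq0$ and $u\in\mathbb R^n$, and let $\Gamma(H,u):=u^\top(H_{\mathcal P}-H/K)u$ for a random partition. Then $\mathbb E\Gamma=(1-\frac1K)\,u^\top(\operatorname{diag}H)u$, and $\Gamma\ge\frac12\mathbb E\Gamma$ with probability at least $(K-1)/(K+7)$.*

*Proof.* We have $\Gamma=\sum_{i,j}(\mathbf 1_{k(i)=k(j)}-\frac1K)u_iu_jH_{ij}$, which gives the mean. The indicators for $i<j$ are pairwise independent, and $H_{ij}^2\le H_{ii}H_{jj}$. Hence
$$\operatorname{Var}\Gamma=\frac2K\Big(1-\frac1K\Big)\sum_{i\ne j}u_i^2u_j^2H_{ij}^2\le\frac2{K-1}(\mathbb E\Gamma)^2.$$
By Cantelli's inequality, $\Gamma<\frac12\mathbb E\Gamma$ has probability at most $8/(K+7)$. ∎

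**Lemma A.5.** *Let $u_i\in\mathbb R^{d_1}$ be independent random unit vectors with mean zero. Let $v_i\in\mathbb R^{d_2}$ be fixed unit vectors and $L_i>0$ fixed numbers. Put*
$$Z=\sum_iL_iu_iv_i^\top,\qquad \Sigma_1=\sum_iL_i^2\,\mathbb Eu_iu_i^\top,\qquad \Sigma_2=\sum_iL_i^2v_iv_i^\top,\qquad\chi=\|\Sigma_1\|+\|\Sigma_2\|.$$
*Then $\Pr(\|Z\|^2\ge2\chi s)\le(d_1+d_2)e^{-s}$ for all $s>0$.*

*Proof.* For $\beta>0$ put $\theta_i=\beta L_i$ and
$$N_i=\begin{pmatrix}0&\theta_iu_iv_i^\top\\\theta_iv_iu_i^\top&-\theta_i^2v_iv_i^\top\end{pmatrix},\qquad N_0=\begin{pmatrix}-\beta^2\Sigma_1&0\\0&0\end{pmatrix}.$$
On the plane spanned by $(u_i,0)$ and $(0,v_i)$, the matrix $N_i$ acts as $\begin{pmatrix}0&\theta_i\\\theta_i&-\theta_i^2\end{pmatrix}$. It vanishes on the orthogonal complement.

The eigenvalues of this $2\times2$ matrix are $p>0$ and $-q<0$, with $pq=q-p=\theta_i^2$. Thus $(1-p)(1+q)=1$ and $p<1$. The diagonal entries of its exponential satisfy
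$$\frac{qe^p+pe^{-q}}{p+q}\le1+\theta_i^2,\qquad\frac{pe^p+qe^{-q}}{p+q}\le1.$$
The first bound uses $e^z\le1+z+z^2$ for $z\le1$. The second uses $e^p\le\frac1{1-p}=1+q$ and $e^{-q}\le\frac1{1+q}=1-p$.

The off-diagonal block of $e^{N_i}$ is a fixed multiple of $u_iv_i^\top$, so it has mean zero. Therefore
$$\log\mathbb Ee^{N_i}\preceq\mathbb Ee^{N_i}-I\preceq\begin{pmatrix}\theta_i^2\,\mathbb Eu_iu_i^\top&0\\0&0\end{pmatrix}.$$
For independent symmetric random matrices, [17, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iN_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{N_i}\Big).$$
With $N_0$ included in the sums, the right side is at most $d_1+d_2$. By Markov's inequality, $\lambda_{\max}(\sum_iN_i)\ge s$ has probability at most $(d_1+d_2)e^{-s}$.

Let $\xi$ and $\xi'$ be top singular vectors of $Z$. Testing with $(\xi,\xi')/\sqrt2$ gives $\lambda_{\max}(\sum_iN_i)\ge\beta\|Z\|-\beta^2\chi/2$. The choice $\beta=\sqrt{2s/\chi}$ proves the lemma. ∎

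*Upper bounds.* We may assume $d\le n$, by restricting to the span of the data. Let $f_1,\dots,f_K$ be the standard basis of $\mathbb R^K$, and define
$$Z=\sqrt K\sum_i\Big(\big(f_{k(i)}-\tfrac1K\mathbf 1\big)\otimes x_i\Big)\big(A^{-1/2}e_i\big)^\top.$$
Since $\langle f_k-\frac1K\mathbf 1,f_l-\frac1K\mathbf 1\rangle=\mathbf 1_{k=l}-\frac1K$, we have $Z^\top Z=A^{-1/2}(KQ_{\mathcal P}-Q)A^{-1/2}$. Hence
$$\kappa_{\mathcal P}=1+\|Z\|^2. \tag{8}$$
After zero terms are dropped, $Z$ has the form required by Lemma A.5, with $L_i^2=(K-1)\|x_i\|^2(A^{-1})_{ii}$ and
$$\Sigma_1=\big(I-\tfrac1K\mathbf 1\mathbf 1^\top\big)\otimes\sum_i(A^{-1})_{ii}x_ix_i^\top,\qquad\Sigma_2=(K-1)A^{-1/2}(\operatorname{diag}Q)A^{-1/2}.$$
These matrices have norms $b$ and $(K-1)a$, and $d_1+d_2\le(K+1)n$. This proves the tail bound. Integrating it gives the upper bound in (2).

*Lower bounds for $\kappa_{\mathcal P}$.* Take $u$ with $\|u\|_A=1$ and $u^\top(\operatorname{diag}Q)u=a$. Then $\|Z\|^2\ge K\Gamma(Q,u)$, and the right side has mean $(K-1)a$.

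Next, let $w$ be a unit top eigenvector of $\sum_i(A^{-1})_{ii}x_ix_i^\top$. The map $c\mapsto Z^\top(c\otimes w)$ on $\mathbb R^K$ has norm at most $\|Z\|$ and vanishes at $\mathbf 1$. So its rank is at most $K-1$, and
$$(K-1)\|Z\|^2\ge\sum_k\|Z^\top(f_k\otimes w)\|^2=K\,\Gamma(A^{-1},X^\top w).$$
The right side has mean $(K-1)b$. With (8) and Lemma A.4, these two estimates give the lower bound in (2) and its version in probability.

*Lower bounds for $\kappa^\star_{\mathcal P}$.* Let $H$ be $A$ or $A^{-1}$, and let $\|u\|_H=1$. By Lemma A.2, $\kappa^\star_{\mathcal P}\ge u^\top H_{\mathcal P}u\ge\Gamma(H,u)$. The largest value of $u^\top(\operatorname{diag}H)u$ is $\bar a$ for $H=A$ and $\bar b$ for $H=A^{-1}$. Lemma A.4 now gives (3) and its version in probability. ∎

### A.4 Proofs of Corollaries 4.5 and 4.6

By the Cauchy–Schwarz inequality, $(A^{-1})_{ii}\ge1/A_{ii}\ge1/(1+\mu)$. Hence
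$$\bar b\ge\lambda_{\max}\big((\operatorname{diag}A)^{-1}A\big)\ge\frac{\lambda_{\max}(A)}{1+\mu}\ge\frac\mu{1+\mu}\kappa_{\rm GD}. \tag{9}$$
Since $1+b\ge\bar b$, Corollary 4.5 follows from (2) and (3).

The first inequality in (9) also gives
$$\kappa_{\rm Jac}\le\bar a\,\bar b\le(1+a)(1+b).$$
Together with (3), this proves the first claim of Corollary 4.6. For the second, use (2). If $a\le1$, then $\mathbb E\kappa_{\mathcal P}\ge1+b\ge\kappa_{\rm Jac}/2$. If $a>1$, then $(\mathbb E\kappa_{\mathcal P})^2\ge(K-1)a(1+b)\ge(K-1)\kappa_{\rm Jac}/2$. ∎

### A.5 Proof of Proposition 6.1

The extreme eigenvalues of $A$ are $1+\tau+\mu$ and $\mu$, with eigenvectors $u$ and $v$. Every diagonal $\Lambda$ satisfies $u^\top\Lambda u=v^\top\Lambda v$, and $\operatorname{diag}A$ is a multiple of $I$. So $\kappa_{\rm diag}$, $\kappa_{\rm Jac}$ and $\kappa_{\rm GD}$ all equal $(1+\tau+\mu)/\mu$.

Let $B=(uu^\top)_{\mathcal P}$. Then $\mathbb E\,v^\top Bv\le1/n$. Since $n\ge K^2$,
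$$\mathbb E\|B\|=\mathbb E\max_k\frac{|\mathcal P_k|}n\le\frac1K+\Big(\sum_k\operatorname{Var}\frac{|\mathcal P_k|}n\Big)^{1/2}\le\frac1K+\frac1{\sqrt n}\le\frac2K.$$
Because $A^{-1}\preceq I+vv^\top/\mu$, we have $\kappa(M)\le\|M\|+v^\top Mv/\mu$. Thus any $M$ with $0\preceq M\preceq cI+K\tau B$ satisfies
$$\mathbb E\kappa(M)\le c+2\tau+(c+1)/\mu.$$

For $\mu=K/\tau$, apply this to $M=KQ_{\mathcal P}+\mu I$ with $c=K+1$. We get $\mathbb E\kappa_{\mathcal P}\le6\tau$, while $\kappa_{\rm diag}\ge\tau^2/K$.

For $\mu=1/\tau$, apply it to $M=2I+K\tau B$. This matrix dominates $A$, because $uu^\top\preceq KB$. We get $\mathbb E\kappa^\star_{\mathcal P}\le6\tau$, while $\kappa_{\rm diag}\ge\tau^2$. ∎

### A.6 Proof of Proposition 6.2

Let $r$ be even, and take (4) in dimension $r$ with $\tau=r$ and $\mu=1/r$. Then $Q_{ii}\le2$ and $(A^{-1})_{ii}\le2$, so $a\le2r$ and $b\le2(r+1)$.

Form the orthogonal sum of $2^r$ copies of this dataset. It has $n=r2^r$ examples and the same values of $a$ and $b$. Each copy is split exactly according to the signs of $v$ with probability $2^{1-r}$, independently of the others. So at least one copy is split in this way with probability at least $1-e^{-2}$.

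On that copy, $2Q_{\mathcal P}-Q=SQS$ for a sign matrix $S$ with $Sv=u$. Testing with $v$ gives
$$\kappa_{\mathcal P}-1\ge\frac{u^\top Qu}{v^\top Av}=r(r+1).$$
Since $\chi\le4r+2$ and $\log n\le2r$, the claim follows. ∎
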